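# Approximation Guarantees and Lower Bounds for Second-Order Inferences in Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bock, Erreygers and Krak compute inferences on pairs of consecutive states with a recursion that is exact under a second-order condition on the sets of transition matrices. We determine how accurate it remains for upper expectations under their weaker first-order condition. For every horizon, it is within a factor $e$ for the number of state changes, and within $O(\log d)$ for the distance travelled in any metric on $d$ states. Examples show that the first factor cannot be reduced below $2$ and that the second has the optimal order. For any set of transitions, counted with non-negative time weights and multipliers, the worst-case factor is either at most $e$ or linear in the horizon, depending on a $2\times2$ pattern.

## 1 INTRODUCTION

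An imprecise Markov chain describes a system whose transition matrices are only known to lie in given sets. Under complete independence it consists of Markov chains. Under epistemic irrelevance, the choice of matrix may also depend on earlier states.

De Bock et al. [2021], building on T'Joens et al. [2019], gave two recursions that work for both models. The first treats sum-products of functions of single states. It only requires that the rows of a matrix can simultaneously optimise the expectation of one common function, so it allows strongly coupled rows. The second treats functions of consecutive states, such as the number of transitions. It requires that the rows can simultaneously optimise *different* functions. Without this second condition, it returns a conservative bound.

Work on robust Markov decision processes has met the same divide. Factor models couple their rows and still admit dynamic programming [Goyal and Grand-Clément, 2023], but Grand-Clément et al. [2024] show that this relies on rewards that do not depend on the next state. For general coupled sets, evaluation is NP-hard [Wiesemann et al., 2013], and there are additive error bounds in terms of the amount of coupling [Li et al., 2023]. We know of no earlier multiplicative guarantee for next-state rewards that is independent of both the horizon and the amount of coupling.

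We ask how far the second recursion extends under the first condition alone. For upper expectations, it overestimates the number of state changes by at most a factor $e$. For the distance travelled in a metric on $d$ states, the worst factor is $\Theta(\log d)$. We also characterise the non-negative transition rewards for which the factor stays bounded under all non-negative time weights and multipliers. Our lower bounds on these factors hold for every method that, like both recursions, sees the sets of matrices only through their lower or upper transition operators.

The restrictions are needed. No multiplicative guarantee holds for lower expectations, and without the first condition the factor can be exponential in the horizon.

## 2 IMPRECISE MARKOV CHAINS

### 2.1 MODELS AND UPPER EXPECTATIONS

Let $\mathscr X$ be a set of $d\geq2$ states. A gamble is a real-valued function. For a probability mass function $q$ and a gamble $\phi$ on $\mathscr X$, we write $q(\phi)$ for the expectation of $\phi$, and $\mathbf 1q$ for the matrix whose rows all equal $q$. The point mass at $y$ is $\delta_y$. For a gamble $g$ on $\mathscr X^2$, we let $g_x:=g(x,\cdot)$.

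A model consists of a non-empty set $\mathscr M_\square$ of initial mass functions and non-empty sets $\mathscr T_1,\mathscr T_2,\dots$ of transition matrices. The set $\mathscr P^{\rm M}$ contains the Markov chains that start from an element of $\mathscr M_\square$ and move from $X_k$ to $X_{k+1}$ with a matrix in $\mathscr T_k$. In the larger set $\mathscr P^{\rm EI}$, this matrix may depend on $X_{1:k-1}$. The corresponding suprema of expectations are $\overline E^{\rm M}$ and $\overline E^{\rm EI}$.

Expectations under a Markov chain are continuous and affine in each transition matrix. Hence $\overline E^{\rm M}$ is unchanged if every $\mathscr T_k$ is replaced by its closed convex hull.

### 2.2 TWO CONDITIONS AND A RECURSION

The upper transition operator of a set $\mathscr T$ is $\overline T\phi(x):=\sup_{T\in\mathscr T}T\phi(x)$. In conjugate form, the first-order condition of De Bock et al. [2021, Prop. 1] reads

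$$(\forall\phi)(\forall\varepsilon>0)(\exists T\in\mathscr T)(\forall x)\quad T\phi(x)\geq\overline T\phi(x)-\varepsilon.\tag{C1}$$

A model satisfies (C1) if every $\mathscr T_k$ does. By compactness, (C1) yields for every $\phi$ a matrix $T^\phi$ in the closure of $\mathscr T$ with $T^\phi\phi=\overline T\phi$. We take the lexicographically least one, which is a measurable function of $\phi$.

Their second-order condition allows $\phi$ to depend on $x$. It holds when the rows are separately specified.

**Example 1.** *Suppose that one unknown disturbance acts on all states:*
$$\mathscr T=\{(1-\theta)T_0+\theta\,\mathbf 1q\colon q\in Q\},$$
*with $T_0$ a transition matrix, $\theta\in[0,1]$ and $Q$ a non-empty set of mass functions. Condition (C1) holds, because maximising $q(\phi)$ serves every row. If $Q$ contains all mass functions, the operator $\overline T$ is the same as for the row-by-row contamination in the epidemic example of De Bock et al. [2021].* ◇

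We consider inferences of the form

$$f=\sum_{k=2}^n g_k(X_{k-1},X_k)\prod_{\ell=1}^{k-1}h_\ell(X_\ell),\qquad g_k\geq0,\quad h_\ell\geq0.\tag{1}$$

The second-order recursion sets $\pi_n:=0$ and

$$\pi_k(x):=h_k(x)\,\overline T_k\big(g_{k+1}(x,\cdot)+\pi_{k+1}\big)(x),$$

and returns $U(f):=\sup_{p\in\mathscr M_\square}p(\pi_1)$.

Let the *decoupled model* replace $\mathscr T_k$ by the set of matrices whose $x$-th row, for every $x$, is the $x$-th row of some member of $\mathscr T_k$. It has separately specified rows and the same operators $\overline T_k$. By De Bock et al. [2021, Prop. 2 and Thm. 2], both of its upper expectations of $f$ equal $U(f)$. For the original model, we therefore have

$$\overline E^{\rm M}(f)\leq\overline E^{\rm EI}(f)\leq U(f).$$

**Example 2.** *In Example 1, take two states, $\theta=1$, all mass functions $q$, and a uniform initial distribution. Every process has $P(X_1\neq X_2)=1/2$. The recursion returns the upper bound $1$, and its conjugate returns the lower bound $0$. Under (C1), the recursion can thus lose a factor $2$ for upper expectations, and it has no multiplicative guarantee for lower expectations.* ◇

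## 3 APPROXIMATE SUM-PRODUCT LAWS

To keep errors from compounding over time, we look for a matrix that recovers a fraction of the current reward without discounting the future value.

**Definition 1.** *Let $c>0$. A gamble $g\geq0$ on $\mathscr X^2$ is* $c$-recoverable *if, for every $\mathscr T$ satisfying (C1) and every gamble $\pi$ on $\mathscr X$, some $T$ in the closed convex hull of $\mathscr T$ satisfies*
$$T(g_x+\pi)(x)\geq\overline T(cg_x+\pi)(x)\quad\text{for all }x\in\mathscr X.$$

If $g$ is $c$-recoverable, so is $wg$ for every $w\geq0$. For $w>0$, apply the definition to $\pi/w$. For $w=0$, use $T^\pi$.

We will obtain $T$ by averaging $T^{\pi+\xi}$ over a random perturbation $\xi$. Expectation over such auxiliary randomness is written $\mathbb E$, and $K_x$ denotes the set of $x$-th rows of the closure of $\mathscr T$.

### 3.1 CHANGES OF STATE

The distribution in the next proof is borrowed from monopoly pricing [Bergemann and Schlag, 2008, Condorelli and Szentes, 2020].

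**Proposition 1.** *Let $\alpha$ and $\beta$ map $\mathscr X$ to a finite set of labels. Then $g(x,y):=\mathbb I[\alpha(x)\neq\beta(y)]$ is $1/e$-recoverable.*

*Proof.* Give every label $a$ an independent variable $Z_a$ with density $1/(ez^2)$ on $(1/e,1)$ and an atom of mass $1/e$ at $1$. Then $\mathbb EZ_a=2/e$. Let $\xi(y):=Z_{\beta(y)}$ and $T:=\mathbb E\,T^{\pi+\xi}$.

Fix $x$, and condition on all variables except $z:=Z_{\alpha(x)}$. The gamble $\zeta:=\xi g_x$ does not depend on $z$. It satisfies $0\leq\zeta\leq g_x$ and $\xi-z=\zeta-zg_x$. Hence the $x$-th row $q_z$ of $T^{\pi+\xi}$ attains

$$F(z):=\max_{q\in K_x}q(\pi+\zeta-zg_x).$$

The function $F$ is convex and Lipschitz, and $-q_z(g_x)$ is a subgradient at $z$. Moreover,

$$q_z(\pi+g_x)\geq q_z(\pi+\zeta)=F(z)+z\,q_z(g_x).$$

The right-hand side equals $F(z)-zF'(z)$ for almost every $z$, and is at least $F(1)$ at $z=1$. Since $(F-zF')/z^2$ is the derivative of $-F/z$, its average over $z$ is at least

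$$\int_{1/e}^1\frac{F(z)-zF'(z)}{ez^2}\,dz+\frac{F(1)}e=F(1/e).$$

Now average over the other variables. As $\mathbb E\zeta=2g_x/e$, every $q\in K_x$ satisfies

$$T(g_x+\pi)(x)\geq\mathbb E\,q(\pi+\zeta-g_x/e)=q(\pi+g_x/e).\qquad\square$$

### 3.2 DISTANCES

Let $\rho$ be a pseudometric on $\mathscr X$. A gamble $\xi$ is $L$-Lipschitz if $|\xi(x)-\xi(y)|\leq L\rho(x,y)$ for all $x,y$.

Low-distortion embeddings provide random Lipschitz gambles for which each $|\xi(y)-\xi(x)|$ is large on average. That is not enough here, because a row averages over $y$ and the differences may cancel. We need a sign for each $x$ that works for all $y$ at once.

The construction uses distances to random subsets [Bourgain, 1985], random signs on cells [Rao, 1999] and random orderings of centres [Calinescu et al., 2005]. Let $H_d:=\sum_{k=1}^d1/k$.

**Lemma 1.** *On some finite probability space, there are a random $1$-Lipschitz gamble $\xi$ and random numbers $\sigma_x\in\{-1,0,1\}$ such that*
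$$\mathbb E\big[\sigma_x(\xi(y)-\xi(x))\big]\geq\frac{\rho(x,y)}{15H_d}\quad\text{for all }x,y\in\mathscr X.$$

*Proof.* Write $\rho(y,S)$ for the distance from $y$ to a set $S$, with $\rho(y,\emptyset):=\max\rho$. Choose $k\in\{1,\dots,d\}$ with probability $1/(kH_d)$, and then a uniformly random set $S$ of $k$ states.

For the analysis, let $z_1,\dots,z_d$ be a uniformly random ordering of $\mathscr X$, and let $S_k:=\{z_1,\dots,z_k\}$. Given $S_k$, the point $z_k$ is uniform in $S_k$. So for every function $\Phi$,

$$\mathbb E\sum_{z\in S}\Phi(z,S\setminus\{z\})=\frac1{H_d}\,\mathbb E\sum_{k=1}^d\Phi(z_k,S_{k-1}).\tag{2}$$

We give two constructions and evaluate them at a pair $x,y$ with $r:=\rho(x,y)>0$. The case $r=0$ is trivial. The sets

$$B_x:=\{z\colon\rho(x,z)<4r/5\}\quad\text{and}\quad B_y:=\{z\colon\rho(y,z)\leq r/5\}$$

are non-empty and disjoint. Let $p$ be the probability that the first point of $B_x\cup B_y$ in the ordering lies in $B_y$. All signs $\epsilon$ below are independent and uniform.

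*First construction.* For $z\in S$, let

$$b_z(u):=\rho(u,S\setminus\{z\})-\rho(u,S)\geq0,$$

and set $\xi:=\frac12\sum_{z\in S}\epsilon_zb_z$. Each $b_z$ is $2$-Lipschitz, and at most one of them is positive at any state. If $b_z(u)>0$ and $b_{z'}(u')>0$ with $z\neq z'$, then

$$b_z(u)+b_{z'}(u')\leq\rho(u,z')-\rho(u,z)+\rho(u',z)-\rho(u',z')\leq2\rho(u,u').$$

Thus $\xi$ is $1$-Lipschitz. Set $\sigma_x:=-\epsilon_z$ if $b_z(x)>0$, and $\sigma_x:=0$ if there is no such $z$.

Let $\Delta_k(u):=\rho(u,S_{k-1})-\rho(u,S_k)$. These non-negative numbers sum to $\max\rho$ for every $u$. Averaging over the signs and applying (2) gives

$$\begin{aligned}
\mathbb E\big[\sigma_x(\xi(y)-\xi(x))\big]
&=\frac1{2H_d}\,\mathbb E\sum_{k\colon\Delta_k(x)>0}\big(\Delta_k(x)-\Delta_k(y)\big)\\
&=\frac1{2H_d}\,\mathbb E\sum_{k\colon\Delta_k(x)=0}\Delta_k(y).
\end{aligned}$$

With probability $1-p$, a point of $B_x$ precedes all of $B_y$. In that case $\Delta_k(x)=0$ whenever $z_k\in B_y$. If $z_j$ is the first point of $B_y$, then from index $j$ onwards only points of $B_y$ reduce the distance to $y$. Hence

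$$\sum_{k\colon z_k\in B_y}\Delta_k(y)=\rho(y,S_{j-1})>r/5.$$

The first construction therefore yields at least $(1-p)r/(10H_d)$.

*Second construction.* Let $\psi_i(t):=\min\{(t-2^i)^+,2^i\}$, and set

$$\xi(u):=\sum_i\epsilon_i\,\psi_i(\rho(u,S)).$$

The sum runs over the finitely many integers $i$ for which $[2^{i+1},2^{i+2})$ contains a value of $\rho$. The functions $\psi_i$ increase on non-overlapping intervals, so $\xi$ is $1$-Lipschitz. Set $\sigma_x:=-\epsilon_i$ if $2^{i+1}\leq\rho(x,S)<2^{i+2}$, and $\sigma_x:=0$ if $\rho(x,S)=0$.

Given $S$, the mean of $\sigma_x(\xi(y)-\xi(x))$ is either $0$ or $2^i-\psi_i(\rho(y,S))\geq0$. If $S$ meets $B_y$ and misses $B_x$, then $2^i>r/5\geq\rho(y,S)$, so this mean exceeds $r/5$. That event has probability at least $p/H_d$. To see this, apply (2) with $\Phi(z,B)$ the indicator that $z\in B_y$ and $B$ misses $B_x\cup B_y$. The second construction therefore yields at least $pr/(5H_d)$.

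Using the first construction with probability $2/3$ and the second with probability $1/3$ gives $r/(15H_d)$. □

**Proposition 2.** *Every pseudometric $\rho$ on $\mathscr X$ is $1/(60H_d)$-recoverable.*

*Proof.* With $\xi$ as in Lemma 1, let $T:=\frac12\mathbb E\,(T^{\pi+\xi/2}+T^{\pi-\xi/2})$. Fix $x$ and a value of $\xi$, and put $u:=(\xi-\xi(x))/2$, so that $|u|\leq\rho_x/2$. The $x$-th rows $q_\pm$ of $T^{\pi\pm\xi/2}$ attain $F_\pm:=\max_{q\in K_x}q(\pi\pm u)$. Consequently,

$$q_\pm(\pi+\rho_x)\geq F_\pm+\tfrac12q_\pm(\rho_x)
\quad\text{and}\quad
F_\mp\geq q_\pm(\pi\mp u)\geq F_\pm-q_\pm(\rho_x).$$

The second pair of inequalities gives $q_+(\rho_x)+q_-(\rho_x)\geq|F_+-F_-|$. The first pair then gives

$$q_+(\pi+\rho_x)+q_-(\pi+\rho_x)\geq F_++F_-+\tfrac12|F_+-F_-|.$$

The right-hand side is increasing in both $F_+$ and $F_-$. For any $q\in K_x$ we have $F_\pm\geq q(\pi)\pm q(u)$, so it is at least $2q(\pi)+|q(u)|$. Averaging and using Lemma 1,

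$$T(\rho_x+\pi)(x)\geq q(\pi)+\tfrac14\mathbb E\big[\sigma_x(q(\xi)-\xi(x))\big]\geq q(\pi)+\frac{q(\rho_x)}{60H_d}.\qquad\square$$

## 4 ACCURACY OF THE RECURSION

The local inequalities now extend to any horizon without further loss.

**Theorem 1.** *Consider a model satisfying (C1) and an inference (1). If every $g_k$ is $c$-recoverable, then*
$$c\,U(f)\leq\overline E^{\rm M}(f)\leq\overline E^{\rm EI}(f)\leq U(f).$$
*In particular, this holds*

1. *with $c=1/e$, if every $g_k(x,y)$ has the form $w_k\mathbb I[\alpha_k(x)\neq\beta_k(y)]$ with $w_k\geq0$;*
2. *with $c=1/(60H_d)$, if every $g_k$ is a pseudometric.*

*Proof.* For each $k<n$, apply Definition 1 to $\mathscr T_k$, $g_{k+1}$ and $c\pi_{k+1}$ to obtain a matrix $T_k$. Set $v_n:=0$ and

$$v_k(x):=h_k(x)\,T_k\big(g_{k+1}(x,\cdot)+v_{k+1}\big)(x).$$

If $v_{k+1}\geq c\pi_{k+1}$, then

$$v_k(x)\geq h_k(x)\,\overline T_k\big(cg_{k+1}(x,\cdot)+c\pi_{k+1}\big)(x)=c\pi_k(x).$$

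So $v_1\geq c\pi_1$ by induction. The Markov chain with initial distribution $p\in\mathscr M_\square$ and matrices $T_k$ gives $f$ the expectation $p(v_1)$. Since closed convex hulls do not change $\overline E^{\rm M}$, the supremum over $p$ proves the first inequality. The particular cases follow from Propositions 1 and 2. □

**Example 3.** *Consider an epidemic model with the shared disturbance of Example 1, and let $\alpha(x)=\beta(x)$ be the health status of one person in state $x$. The recursion determines the upper expected number of changes in that person's status within a factor $e$, whatever the population size, horizon and disturbance level.* ◇

Our second main result shows that the logarithm is unavoidable, even for a single step. As in the embedding lower bound of Linial et al. [1995], the metric comes from an expander. The additional difficulty is that (C1) forces us to include an optimal matrix for every gamble, Lipschitz or not. We therefore accompany each long move with shorter moves that are usually preferred to it.

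**Theorem 2.** *There is a constant $C$ such that, for all sufficiently large $d$, there are a metric $\rho$ on $d$ states and a finite set $\mathscr T_1$ satisfying (C1) with the following property. For the uniform initial distribution and $f:=\rho(X_1,X_2)$,*
$$\overline E^{\rm M}(f)=\overline E^{\rm EI}(f)\leq C\quad\text{and}\quad U(f)\geq\tfrac18\log_5(d/2).$$

*Proof.* By Friedman [2008], for every $\varepsilon>0$ and all large $d$, some $4$-regular multigraph on $d$ vertices has all adjacency eigenvalues but one bounded in modulus by $2\sqrt3+\varepsilon$. We may thus take a graph whose random-walk matrix $W$ has all non-trivial eigenvalues bounded in modulus by $\lambda:=0.9$. Let $\rho$ be its shortest-path metric.

*The model.* A *move* at $x$ is one of the following non-negative vectors $v$:

- at level $0$, the vector $0$ or a vector $\mathbb I_{\{y\}}/\rho(x,y)$ with $y\neq x$;
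- at level $r\in\{1,\dots,d\}$, a vector $(1+1/r)\,W^r(x,\cdot)\,\mathbb I_B$ with $B\subseteq\mathscr X$.

Every move has total mass at most $2$, so it defines a row

$$q:=\delta_x+\tfrac12\sum_yv(y)(\delta_y-\delta_x).$$

A move at level $r$ has $q(\rho_x)\leq(r+1)/2$.

Given a gamble $\phi$, choose at each $x$ a move that maximises the *gain* $\sum_yv(y)(\phi(y)-\phi(x))$, breaking ties in favour of lower levels. These rows form a matrix $M_\phi$. The set $\mathscr T_1$ of all such matrices is finite. It satisfies (C1), because each row of $M_\phi$ maximises $q(\phi)$ over all moves.

*The value of the recursion.* For large $d$, every entry of $W^d$ is at least $1/d-\lambda^d\geq1/(2d)$. A ball of integer radius $s$ has at most $5^s$ points, so at least half of the states are further than $\log_5(d/2)$ from $x$. The move at level $d$ with $B=\mathscr X$ therefore shows that $\overline T_1\rho_x(x)\geq\frac18\log_5(d/2)$. Averaging over $x$ gives the bound on $U(f)$.

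*Mixing on level sets.* Fix $\phi$, and list the states as $y_1,\dots,y_d$ in order of decreasing $\phi$. For $s\in[0,1]$, let

$$\chi_s(y_j):=\min\{1,(sd-j+1)^+\}.$$

This gamble has uniform mean $s$ and is non-decreasing in $s$. Every indicator $\mathbb I[\phi>t]$ equals some $\chi_s$. Define

$$\eta_r(x):=\max_{s\in[0,1]}|W^r\chi_s(x)-s|.$$

If a non-decreasing $G\colon[0,1]\to[0,1]$ has $G(s_0)-s_0=\eta>0$, then $G(s_0+t)-(s_0+t)\geq\eta-t$ for $t\in[0,\eta]$. Hence $\int_0^1(G(s)-s)^2ds\geq\eta^3/3$. The same holds for a negative deviation, by symmetry. As $\chi_s$ has variance at most $1/4$, the spectral bound gives

$$\frac1d\sum_x\eta_r(x)^3\leq3\int_0^1\frac1d\sum_x\big(W^r\chi_s(x)-s\big)^2ds\leq\lambda^{2r}.\tag{3}$$

*High levels are rarely chosen.* Suppose that $M_\phi$ uses a level $r\geq2$ at $x$. Put

$$\psi:=(\phi-\phi(x))^+,\qquad\Lambda:=\max_{y\neq x}\frac{\psi(y)}{\rho(x,y)},\qquad a_j:=W^j\psi(x).$$

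The best gain is $\Lambda$ at level $0$, and $(1+1/j)a_j$ at level $j\geq1$. We have $\Lambda>0$, since otherwise level $0$ would have been chosen. Comparing level $r$ with levels $0$ and $r-1$ gives $a_r\geq\Lambda/2$ and $a_{r-1}\leq(1-r^{-2})a_r$. Thus

$$a_r-a_{r-1}\geq\Lambda/(2r^2).$$

On the other hand, $\psi\leq r\Lambda$ on the supports of $W^r(x,\cdot)$ and $W^{r-1}(x,\cdot)$. Therefore

$$a_r-a_{r-1}=\int_0^{r\Lambda}(W^r-W^{r-1})\,\mathbb I[\psi>t](x)\,dt\leq r\Lambda\big(\eta_r(x)+\eta_{r-1}(x)\big).$$

So $\eta_r(x)$ or $\eta_{r-1}(x)$ is at least $1/(4r^3)$. By (3) and Markov's inequality, the fraction of states at which $M_\phi$ uses level $r$ is at most $128r^9\lambda^{2r-2}$.

Levels $0$ and $1$ have $q(\rho_x)\leq1$. The expectation of $f$ under $M_\phi$ is therefore at most

$$C:=1+64\sum_{r=2}^\infty(r+1)r^9\lambda^{2r-2}<\infty.$$

This holds for every $\phi$. Finally, $\mathscr P^{\rm M}$ and $\mathscr P^{\rm EI}$ induce the same distributions on $(X_1,X_2)$. □

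This lower bound is not specific to the recursion. A model satisfying (C1) and its decoupled version have the same initial set and transition operators, and both satisfy (C1). A method that sees only these data must return the same answer for both. If it returns an interval guaranteed to contain the upper expectation, that interval contains both the true value and $U(f)$. For metrics, the interval in Theorem 1 thus has the smallest possible worst-case ratio of endpoints, up to a universal constant.

## 5 SPECIAL CASES

### 5.1 COUNTING ARBITRARY TRANSITIONS

De Bock et al. [2021, § 5.2] apply their second recursion to the number of transitions in an arbitrary set $A\subseteq\mathscr X^2$. We can now classify these inferences, in their weighted form.

For a non-zero gamble $g\geq0$ on $\mathscr X^2$, let $\Gamma_n(g)$ be the least constant such that $U(f)\leq\Gamma_n(g)\overline E^{\rm M}(f)$ for all models satisfying (C1) and all inferences (1) with $g_k=w_kg$ and $w_k\geq0$. We say that $g$ has a *corner* if there are states $x_0,x_1,y_0,y_1$ with

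$$g(x_0,y_0)=g(x_0,y_1)=g(x_1,y_0)=0<g(x_1,y_1).$$

Let $g_{\max}$ and $g_{\min}$ be the largest and smallest positive values of $g$.

**Theorem 3.** *Let $n\geq2$. If $g$ has no corner, then $\Gamma_n(g)\leq e\,g_{\max}/g_{\min}$. If $g$ has a corner, then*
$$\lfloor n/2\rfloor\leq\Gamma_n(g)\leq(n-1)d.$$
*The same holds with $\overline E^{\rm EI}$ in place of $\overline E^{\rm M}$.*

*Proof.* Without a corner, any two of the sets $N_x:=\{y\colon g(x,y)=0\}$ are equal or disjoint. Let $\alpha(x):=N_x$. Let $\beta(y)$ be the set of this form that contains $y$, or a new label if there is none. Then

$$g_{\min}\mathbb I[\alpha(x)\neq\beta(y)]\leq g(x,y)\leq g_{\max}\mathbb I[\alpha(x)\neq\beta(y)].$$

The first claim follows from Theorem 1, since upper expectations and $U$ are monotone and positively homogeneous.

For the general upper bound, write $f$ as the sum of the $(n-1)d$ gambles

$$f_{k,x}:=\mathbb I[X_{k-1}=x]\,g_k(x,X_k)\prod_{\ell<k}h_\ell(X_\ell).$$

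Each is a product of non-negative functions of single states. Under (C1), its upper expectation depends only on $\mathscr M_\square$ and the transition operators [De Bock et al., 2021, Prop. 1 and Thm. 1], so decoupling does not change it. Subadditivity in the decoupled model gives

$$U(f)\leq\sum_{k,x}\overline E^{\rm M}(f_{k,x})\leq(n-1)d\,\overline E^{\rm M}(f).$$

Now suppose that $g$ has a corner, and normalise $g(x_1,y_1)=1$. Start from $\mu:=(1-\varepsilon)\delta_{x_0}+\varepsilon\delta_{x_1}$, with $0<\varepsilon<1$, and let

$$\mathscr T_k:=\begin{cases}\{\mathbf 1\delta_{y_0},\mathbf 1\delta_{y_1}\}&\text{for odd }k,\\ \{\mathbf 1\mu\}&\text{for even }k.\end{cases}$$

These sets satisfy (C1) by Example 1. Take $w_k:=1$ and $h_k:=\mathbb I_{\{y_0\}}$ for even $k$, and $w_k:=0$ and $h_k:=1$ for odd $k$. If $\tau$ is the first even time with $X_\tau=y_1$, then $f$ is almost surely the indicator that $\tau\leq n$ and $X_{\tau-1}=x_1$.

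Consider any process in $\mathscr P^{\rm EI}$ and any even $k$. The matrix that produces $X_k$ depends only on $X_{1:k-2}$ and has identical deterministic rows. So $X_{1:k-2}$ determines whether $\tau=k$. Given $X_{1:k-2}$, the state $X_{k-1}$ has distribution $\mu$. Hence $\overline E^{\rm EI}(f)\leq\varepsilon$.

The decoupled model can send $x_0$ to $y_0$ and $x_1$ to $y_1$, so $U(f)\geq1-(1-\varepsilon)^{\lfloor n/2\rfloor}$. Letting $\varepsilon\to0$ proves the lower bound. □

For $g=\mathbb I_A$, the worst-case factor is thus at most $e$ or linear in $n$. The two examples of De Bock et al. fall on opposite sides. The set of all state changes has no corner. A product of two non-empty proper subsets of $\mathscr X$, such as their transitions from safe states to goal states, always has one. The linear lower bound uses weights and multipliers in $\{0,1\}$, and we do not claim it for every unweighted count.

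### 5.2 COUNTING STATE CHANGES

Two further limits apply to state changes. First, condition (C1) cannot be replaced in Theorem 1 by any weaker condition on the individual sets.

**Proposition 3.** *Suppose that $\mathscr T$ violates (C1), and let $\mu$ be uniform. Consider the model that starts from $\mu$ and alternates between $\mathscr T$ and $\{\mathbf 1\mu\}$. There are $\gamma>1$ and a positive gamble $\phi$ such that, for all $m\geq1$,*
$$f:=\mathbb I[X_{2m}\neq X_{2m+1}]\prod_{j=1}^m\phi(X_{2j})$$
*satisfies $U(f)\geq\gamma^m\,\overline E^{\rm EI}(f)>0$.*

*Proof.* Let $\phi$ witness the failure of (C1), and add a constant to make it positive. Then

$$0<a:=\sup_{T\in\mathscr T}\mu(T\phi)<b:=\mu(\overline T\phi).$$

The recursion gives $U(f)=(1-1/d)b^m$. Every process in $\mathscr P^{\rm EI}$ has $E(\phi(X_{2j})\mid X_{1:2j-2})\leq a$, so $0<\overline E^{\rm EI}(f)\leq(1-1/d)a^m$. Take $\gamma:=b/a$. □

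Second, exact computation remains hard for an algorithm that sees the sets themselves. The argument is the usual encoding of satisfiability in a bilinear programme.

**Proposition 4.** *For rational polytopes $\mathscr M_\square$ and $\mathscr T_1$ given by linear inequalities, with $\mathscr T_1$ satisfying (C1), it is NP-hard to decide whether the upper probability of $X_1\neq X_2$ equals $1$.*

*Proof.* Take a 3-CNF formula with $N$ variables and $m$ clauses, and let the states be its $2N$ literals. Let $\mathscr M_\square$ contain the mass functions that give every complementary pair of literals mass $1/N$. Let $\mathscr T_1:=\{\mathbf 1q\colon q\in Q\}$, where $Q$ contains those that give every clause mass at least $1/m$. Both sets are non-empty, and (C1) holds by Example 1.

The upper probability equals $1$ exactly when some $p\in\mathscr M_\square$ and $q\in Q$ have disjoint supports. Given a satisfying assignment, let $p$ be uniform on the false literals, and let $q$ select a true literal from a uniformly random clause. Conversely, given such $p$ and $q$, declare false one literal of positive $p$-mass in each pair. Then $q$ is supported on true literals, so every clause contains one. □

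## 6 CONCLUSION

The first-order condition of De Bock et al. does not make their second recursion exact, but it does control its error for upper expectations of non-negative inferences. The worst-case factor is constant for state changes and $\Theta(\log d)$ for metrics. With time weights and multipliers, it is linear in the horizon for every reward with a corner. No method based only on the transition operators can improve these orders.

Three questions remain. First, the best constant for state changes lies between $2$ and $e$, and we have not determined it. Second, particular metrics, such as the Hamming distance in epidemic models, may admit smaller factors than general ones. Third, an efficient algorithm with full access to the sets of matrices might approximate better than the recursion, although Proposition 4 rules out exactness unless P = NP.

## References

Dirk Bergemann and Karl H. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3):560–569, 2008.

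Jean Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

Gruia Calinescu, Howard Karloff, and Yuval Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2005.

Daniele Condorelli and Balázs Szentes. Information design in the holdup problem. *Journal of Political Economy*, 128(2):681–709, 2020.

Jasper De Bock, Alexander Erreygers, and Thomas Krak. Sum-product laws and efficient algorithms for imprecise Markov chains. In *Proceedings of UAI 2021*, 2021.

Joel Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910), 2008.

Vineet Goyal and Julien Grand-Clément. Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research*, 48(1):203–226, 2023.

Julien Grand-Clément, Nian Si, and Shengbo Wang. Tractable robust Markov decision processes, 2024. arXiv:2411.08435.

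Mengmeng Li, Daniel Kuhn, and Tobias Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets, 2023. arXiv:2305.19004.

Nathan Linial, Eran London, and Yuri Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

Satish Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. In *Proceedings of the 15th Symposium on Computational Geometry*, pages 300–306, 1999.

Natan T'Joens, Thomas Krak, Jasper De Bock, and Gert de Cooman. A recursive algorithm for computing inferences in imprecise Markov chains. In *Proceedings of ECSQARU 2019*, pages 455–465, 2019.

Wolfram Wiesemann, Daniel Kuhn, and Berç Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1):153–183, 2013.
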